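# Generic Soundness of Hybrid Causal Search with Misspecified Gaussian and Basis-Function Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid search *GFCI* is known to be asymptotically correct when its score and its test track conditional independence. The fast scores in common use fit a linear Gaussian model to features of the variables (raw values, category indicators or polynomials), and in general they do not track it. We prove that this misspecification behaves like additional latent confounding. We consider acyclic causal models with latent variables and no selection bias, whose mechanisms range over convex sets satisfying certain closure conditions. Unrestricted, semiparametric and mixed-data families are examples. For each such family there is a single DAG, with the true ancestral relations, whose d-separations are exactly the vanishing partial covariances of the features in a generic model. Hence, for generic models with finite fourth moments, every arrowhead, tail and missing edge in the large sample output of *GFCI* is correct, although the output may contain extra edges. Moreover, when the output licenses covariate adjustment, the true dose–response curve lies exactly in the span of the chosen features, and least squares recovers it up to a constant.

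## 1. Introduction

A search for causal graphs with latent confounders depends on its judgments of conditional independence, and these are hard to make when the form of the distribution is unknown. Ogarrio, Spirtes and Ramsey (2016) introduced *Greedy Fast Causal Inference* (*GFCI*), and closed by noting that it needs a locally consistent score, which few families of distributions are known to have. In practice the search is run with a Gaussian score on raw values, on category indicators (Andrews et al., 2019), or on a few basis functions of each variable (Ramsey et al., 2025). These scores can report dependence between conditionally independent variables at every sample size. Since *GFCI* infers orientations partly from dependences, one would expect some of its causal claims to be false.

We show that generically they are true. For acyclic models without selection bias, under the conditions on features and mechanisms in Section 3, we prove the following.

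1. The partial covariances that vanish throughout a family are the d-separations of a *surrogate graph*. This graph adds edges and latent confounders to the true graph, but changes no ancestral relation (Theorem 7).
2. For generic members of the family with finite fourth moments, *GFCI* with the misspecified score is asymptotically sound (Theorem 8).
3. An effect that can be identified from the output by adjustment has no misspecification bias (Theorem 9).

Section 2 reviews existing guarantees; Section 3 states the assumptions; Section 4 gives the algorithm and the proofs; Section 5 gives examples; and Section 6 discusses limitations.

## 2. State of the Art Guarantees

One response to misspecification is to build nonparametric scores (Huang et al., 2018; Aragam, 2024). These are expensive and need regularity conditions. Without restrictions, even a single conditional independence with a continuous conditioning variable cannot be tested with both valid level and nontrivial power (Shah and Peters, 2020). Finite basis expansions are much faster, but they have been justified only for additive models and their transformations (Ramsey et al., 2025).

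A second response is to assume that the zeros of the chosen statistic match the d-separations of the true graph. Examples are additive faithfulness (Lee et al., 2020) and covariance-faithfulness (Kugler et al., 2026). Section 5 shows that an assumption of this kind can fail for generic members of a simple family. Schultheiss and Bühlmann (2023) give other failures of Gaussian scoring.

The closest work determines constraints that survive nonlinearity. Loh and Wainwright (2013) locate zeros in inverse covariance matrices of discrete Markov random fields. Spirtes (2013) shows that rank constraints survive when a specified part of the model is linear. He also observes in simulations that further nonlinearity makes a clustering search less informative but seldom wrong. Neither paper shows that the surviving constraints form a graph with the correct ancestral relations.

We borrow two ideas. Mooij and Claassen (2020) prove *FCI* sound under feedback by passing to a substitute acyclic graph. Genericity arguments through polynomials and mixtures of mechanisms go back to Meek (1995) and Boeken et al. (2024).

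## 3. Assumptions and Output

Let $G$ be the true causal DAG over a finite set $\mathbf V$ of variables, of which $\mathbf O$ are observed. There is no selection bias, and samples are i.i.d. The ancestors $\mathbf{An}(V)$ and descendants $\mathbf{De}(V)$ both include $V$. A set is *ancestral* if it contains the ancestors of its members. $\mathbf{Far}(V)$ is the set of variables that have no common ancestor with $V$. It is ancestral, disjoint from $\mathbf{De}(V)$, and independent of $\mathbf{An}(V)$.

**Features.** Each variable $V$ takes values in a standard Borel space. It has a vector $\phi_V$ of $d_V\ge1$ real features, which together with the constant 1 are linearly independent functions. Each variable is of one of two kinds.

- *Categorical*: it has finitely many values, and its features are the indicators of all but one.
- *Numerical*: it has $d_V+2$ values, any $d_V+1$ of which have affinely independent feature vectors.

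Only the span of 1 and the features matters. So a real variable with features $t,\dots,t^d$ always qualifies: it is numerical if it has at least $d+2$ values, and otherwise it is categorical once redundant features are dropped. Features of latent variables are used only in the analysis.

**Models.** A *model* $K=(K_V)$ gives each variable a kernel, that is, a conditional distribution given its parents. The intervention $K[V{:=}t]$ replaces $K_V$ by the point mass $\delta_t$, and $K[\mathbf S{:=}x]$ does so for a set of variables. A *family* is a product $\mathcal K=\prod_V\mathcal K_V$ of sets of kernels.

**Closure Assumption:** The true model belongs to a family with the following properties.

- **(C1)** Each $\mathcal K_V$ is convex and contains all point masses. The features have finite second moments in every model.
- **(C2)** Substituting a fixed value for one parent in a kernel of $\mathcal K_V$ gives a kernel of $\mathcal K_V$.
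- **(C3)** For an edge $W\to V$, call a function $m$ a *link* if the deterministic kernel $V=m(W)$ is in $\mathcal K_V$. Any two distinct values of $W$ are sent to any two prescribed values of $V$ by some link. In every model, each feature of $W$ is a mean-square limit of linear combinations of 1 and coordinates of $\phi_V(m(W))$, where $m$ ranges over links.
- **(C4)** Renaming the values of a categorical variable, in its own kernel and those of its children, maps $\mathcal K$ to itself.

The algorithm is not told the family. The following families satisfy the assumption.

1. All kernels, if the features are bounded.
2. Real variables with features $t,\dots,t^d$, and all kernels whose conditional moments grow at most polynomially and whose regression function lies in a given vector space $\mathcal F_V$. The space must contain the affine functions and be closed under fixing an argument. It may consist of the additive functions, the partially linear functions, or the polynomials of a given degree.
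3. When $\mathcal F_V$ is such a space of polynomials of bounded degree, the smaller family in which $V$ is a random element of $\mathcal F_V$ applied to its parents, with coefficients that have all moments.
4. Mixed data: categorical variables with unrestricted kernels, and real variables as in 2 or 3 for each configuration of their categorical parents.

**Generic models.** A function on $\mathcal K$ is *multi-affine* if it is affine in each kernel separately, as every expectation is. It is *free of* $K_V$ if it does not depend on that kernel. A *polynomial* is a sum of products of multi-affine functions. Along a segment it is an ordinary polynomial. Hence a product of two nonzero polynomials is nonzero, as one sees by joining points at which they do not vanish.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. Such a set has Lebesgue measure zero in every finite-dimensional convex subfamily that it does not contain. Any model can be moved out of it by an arbitrarily small mixture of kernels.

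Let $\Sigma$ be the covariance matrix of all the features. Its determinant is a nonzero polynomial, since the variables can be made independent and nondegenerate. Let $\langle F,H\rangle_{\mathbf Z}$ be the covariance of the residuals of $F$ and $H$ after least squares projection on 1 and the features of $\mathbf Z$. If $F$ and $H$ are combinations of features with polynomial coefficients, then $\det\Sigma_{\mathbf Z}\cdot\langle F,H\rangle_{\mathbf Z}$ is a polynomial. We write $\langle F,H\rangle_{\mathbf Z}\equiv0$ when it vanishes on $\mathcal K$.

For disjoint sets, the family *entails* $\mathbf X\perp\mathbf Y\mid\mathbf Z$ if $\langle\phi_X,\phi_Y\rangle_{\mathbf Z}\equiv0$ for all $X\in\mathbf X$ and $Y\in\mathbf Y$.

**Feature Faithfulness Assumption:** In the true model, $\Sigma$ is nonsingular, and a matrix $\langle\phi_X,\phi_Y\rangle_{\mathbf Z}$ vanishes only if the family entails this.

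There are finitely many triples, so this assumption is generic. It does not require conditional independence to imply a vanishing partial covariance.

**Output.** The output is a partial ancestral graph (PAG) over $\mathbf O$. We call it *sound for* $G$ if the following hold.

- An arrowhead at $B$ on an edge between $A$ and $B$ implies that $B$ is not an ancestor of $A$ in $G$.
- An edge $A\to B$ implies that $A$ is an ancestor of $B$ in $G$.
- Nonadjacent variables are d-separated in $G$ by some subset of $\mathbf O$.

## 4. The *GFCI* Algorithm with a Misspecified Score

### 4.1 *GFCI*

*GFCI* runs *GES* (Chickering, 2002), and then uses tests to remove and reorient edges. We use its correctness theorem in oracle form, since the proof depends on the data only through the properties listed here.

**Theorem 1** *(Ogarrio et al., 2016, Theorem 7.) Let $D$ be a DAG whose vertices include $\mathbf O$. Suppose that the score is decomposable and score equivalent. Suppose that adding $X\to Y$ raises the score if $X$ and $Y$ are d-connected in $D$ given the current parents of $Y$, and lowers it otherwise. Suppose that the test accepts exactly the d-separations of $D$. Then GFCI outputs a PAG that represents $D$.*

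The fact about *GES* that this needs, namely that its output is Markov even when $D$ has latent variables, is in Chickering and Meek (2002).

### 4.2 Feature Scores

Let $n$ be the sample size, and let $\hat\Sigma_{Y\mid\mathbf Z}$ be the sample version of $\langle\phi_Y,\phi_Y\rangle_{\mathbf Z}$. For a constant $\kappa>0$, define

$$\mathrm{Score}=-\sum_{Y\in\mathbf O}\Big(n\log\det\hat\Sigma_{Y\mid\mathbf{Parents}(Y)}+\kappa\log n\sum_{X\in\mathbf{Parents}(Y)}d_Xd_Y\Big),$$

$$\mathrm{LR}(X,Y\mid\mathbf Z)=n\log\det\hat\Sigma_{Y\mid\mathbf Z}-n\log\det\hat\Sigma_{Y\mid\mathbf Z\cup\{X\}}.$$

The score is decomposable and score equivalent. With raw values it is the usual Gaussian BIC. With indicators it is the degenerate Gaussian score of Andrews et al. (2019). With polynomials it is the basis function score of Ramsey et al. (2025). Fix thresholds $\tau_n\to\infty$ with $\tau_n/n\to0$.

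**Algorithm 1: *GFCI* on features**

```
Data: a sample of the observed variables
Result: a PAG
Compute the sample covariance matrix of the features.
Run GFCI with Score, accepting an independence when LR <= tau_n.
```

### 4.3 The Surrogate Graph

For each $V$ choose *reference values* $t_0,\dots,t_{d_V}$ with affinely independent feature vectors. Define a block matrix $\Lambda$ of causal effects by

$$\Lambda_{UV}\big(\phi_V(t_i)-\phi_V(t_0)\big)=E_{K[V:=t_i]}\,\phi_U-E_{K[V:=t_0]}\,\phi_U,\qquad i=1,\dots,d_V.$$

Its diagonal blocks are identity matrices, and $\Lambda_{UV}=0$ unless $U\in\mathbf{De}(V)$. The block $\Lambda_{UV}$ is multi-affine and depends only on the kernels of $\mathbf{An}(U)\setminus\{V\}$. Put

$$\Theta=I-\Lambda^{-1},\qquad e=\Lambda^{-1}\phi,\qquad\Omega=\operatorname{Cov}(e).$$

Then $\phi=\Theta\phi+e$ is a linear system with correlated errors. It has covariance $\Sigma$ and total effects $\Lambda$.

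The *surrogate graph* $G^*$ has an edge $W\to V$ whenever $\Theta_{VW}\not\equiv0$. For each pair $U\ne V$ with $\Omega_{UV}\not\equiv0$, it also has a new latent root whose only children are $U$ and $V$.

### 4.4 Proof of Correctness

The Closure Assumption is in force throughout.

**Lemma 2** *$G^*$ is a DAG that contains $G$ and has the same ancestral relations on $\mathbf V$. The family entails every d-separation of $G^*$ among members of $\mathbf V$.*

**Proof** Since $\Lambda^{-1}=\sum_{j\ge0}(I-\Lambda)^j$, the block $\Theta_{VW}$ vanishes unless $W$ is a proper ancestor of $V$. Given an edge $W\to V$ of $G$, let $K_V$ be a link sending two reference values of $W$ to two distinct reference values of $V$. Let all other kernels be point masses. Then $\Lambda_{VW}$ is the only nonzero off-diagonal block, so $\Theta_{VW}\ne0$.

Now regard the blocks of $\Theta$ and $\Omega$ permitted by $G^*$ as free parameters. For $\Omega$ near the identity, Gaussian errors with covariance $\Omega$ can be generated by private errors and one independent latent vector for each permitted pair. The system is then a Gaussian Bayesian network on $G^*$, so d-separation implies zero partial covariance. This is a rational identity in $(\Theta,\Omega)$ that holds on an open set. It therefore holds for all $\Theta$ and all positive definite $\Omega$ of the permitted form. ■

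The rest of the argument proves the converse. We remove conditioning variables one at a time, latest first, by subtracting their causal effects from one side. The coefficients subtracted vary with the model, and the following definition controls how.

A *weight for* $U$ is a multi-affine function $c$ that depends only on the kernels of $\mathbf{Far}(U)$ and of proper descendants of $U$, and that satisfies

$$c(K)=\int c(K[\mathbf S{:=}x])\,P_K(\mathbf S\in dx)\tag{1}$$

for every ancestral set $\mathbf S$ not containing $U$. Constants are weights. A weight for $U$ is free of the kernels of $\mathbf{An}(U)$.

For the next two lemmas, fix a variable $V$ and a set $\mathbf Z$ of nondescendants of $V$. A *form for* $V$ is a scalar

$$H=\sum_{U\ne V}c_U\phi_U,$$

where the entries of the row vector $c_U$ are weights for $U$, and are also polynomials in the blocks $\Lambda_{AB}$ with $A,B\neq V$. Put

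$$c_H=\sum_{U\ne V}c_U\Lambda_{UV},\qquad H^\circ=H-c_H\phi_V,\qquad a_H=\langle\phi_V,H^\circ\rangle_{\mathbf Z}.$$

Only descendants of $V$ contribute to $c_H$. For each of them, $c_U$ and $\Lambda_{UV}$ depend on disjoint sets of kernels. So $c_H$ is multi-affine and free of $K_V$.

**Lemma 3** *If $F$ and $H$ are forms for $V$ and $\langle F,H\rangle_{\mathbf Z\cup\{V\}}\equiv0$, then $a_F\equiv0$ or $a_H\equiv0$.*

**Proof** Suppose that neither vanishes identically. With $Q=\langle\phi_V,\phi_V\rangle_{\mathbf Z}$, the hypothesis says that

$$\langle F^\circ,H^\circ\rangle_{\mathbf Z}=a_F^\top Q^{-1}a_H\tag{2}$$

wherever $\Sigma_{\mathbf Z\cup\{V\}}$ is nonsingular.

*Step 1: lowest order terms.* If $U\in\mathbf{De}(V)$, then $\langle\phi_V,\phi_U\rangle_{\mathbf Z}$ has degree at most two in $K_V$, and the coefficient of $\phi_U$ in $H^\circ$ is free of $K_V$. For other $U$, both are affine in $K_V$. Hence $a_H=q(K_V,K_V)$, where $q$ is symmetric and affine in each argument.

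Let $\nu$ be a finitely supported law for $V$ that ignores its parents. Replacing $K_V$ by $(1-s)\nu+sK_V$ turns $a_H$ into

$$(1-s)^2q(\nu,\nu)+2s(1-s)\,q(\nu,K_V)+s^2q(K_V,K_V).$$

Let $\beta$ be the first of $q(\nu,\nu)$, $2q(\nu,K_V)$, $q(K_V,K_V)$ that is not identically zero in $(K,\nu)$. Define $\alpha$ from $F$ in the same way. Either $\beta$ is affine in $\nu$, or it equals

$$q(\nu,\nu)=\operatorname{Cov}_\nu\big(\phi_V,h(V)\big),\qquad h(t)=\sum_{U\in\mathbf{De}(V)\setminus\{V\}}c_U\,E_{K[V:=t]}\phi_U-c_H\phi_V(t).$$

By the definition of $c_H$, the function $h$ is constant on the reference values.

Let $\nu$ have positive masses $p_t$ on a finite set $T$ containing the reference values. At $s=0$, $Q$ is the nonsingular matrix $Q_\nu=\operatorname{Cov}_\nu(\phi_V)$. For fixed $K$ with $\Sigma_{\mathbf Z}$ nonsingular, the left side of (2) is a polynomial in $(s,p)$. Comparing lowest order terms in $s$ shows that

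$$\alpha^\top Q_\nu^{-1}\beta\ \text{ is a polynomial in } p \text{ on the hyperplane } \textstyle\sum_t p_t=1.\tag{3}$$

*Step 2: $V$ categorical.* Every value is a reference value, so $q(\nu,\nu)=0$, and $\alpha,\beta$ are affine in $p$. Extend them to the omitted indicator, so that $\sum_t\alpha_t=\sum_t\beta_t=0$. Then

$$\alpha^\top Q_\nu^{-1}\beta=\sum_t\alpha_t\beta_t/p_t.$$

Fix a value $t$. By (3), $\alpha_t\beta_t=0$ on the face $p_t=0$, identically in $K$. So one factor, say $\beta_t$, vanishes identically there.

Renaming the values of $V$ leaves the blocks $\Lambda_{AB}$ with $A,B\ne V$ unchanged. It therefore leaves the random variable $H^\circ$ unchanged up to a constant, and it permutes the coordinates of $\beta$ and of $p$. By (C4), $\beta_t$ vanishes on $p_t=0$ for every $t$. Thus $\beta_t=\gamma_tp_t$ with $\gamma_t$ independent of $p$. Since $\sum_t\beta_t=0$, every $\gamma_t$ is zero. This contradicts the choice of $\beta$.

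*Step 3: $V$ numerical.* Write $d=d_V$. Choose $K$ and $T$ so that $\alpha$ and $\beta$ are both nonzero polynomials in $p$, and so that $T$ contains the $d+2$ values in the definition of a numerical variable. Put

$$\xi_t=(1,\phi_V(t)),\qquad M=\sum_tp_t\,\xi_t\xi_t^\top,\qquad\delta=\det M.$$

We claim that $\delta$ is irreducible. By the Cauchy–Binet formula, $\delta$ is homogeneous of degree $d+1$, and its monomials are the products of the $p_t$ over bases chosen from the $\xi_t$. In a factorization, the two factors are homogeneous and involve disjoint sets of the $p_t$. So all bases contain the same number of elements from each set. Dropping any one of the $d+2$ special values leaves a basis, which forces all of them into the same set. The other factor then has degree zero. This proves the claim. As $d+1\ge2$, the restriction of $\delta$ to $\sum p_t=1$ is also irreducible of degree $d+1$. It equals $\det Q_\nu$.

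Let $J$ be the adjugate of $Q_\nu$. In the integral domain of polynomials modulo $\delta$, the symmetric matrix $J$ has rank at most one. So, by (3),

$$(J\alpha)(J\beta)^\top=(\alpha^\top J\beta)\,J=0\pmod\delta.$$

Hence one of $Q_\nu^{-1}\alpha$ and $Q_\nu^{-1}\beta$ is a polynomial vector, say the second.

The vector $Q_\nu^{-1}\beta$ consists of the last $d$ coordinates of $M^{-1}b$. Here $b=(0,\beta)$ if $\beta$ is affine, and $b=\sum_tp_th(t)\xi_t$ otherwise. In both cases $b$ is affine in $p$. So each coordinate is a polynomial of degree at most $d+1$ divided by $\delta$, and must be constant. Thus $\beta=Q_\nu\gamma$ for a constant vector $\gamma$.

If $\beta$ is affine in $p$, then so is $\gamma^\top\beta=\operatorname{Var}_\nu(\gamma^\top\phi_V)$, which forces $\gamma=0$. Otherwise take $\nu$ uniform on the reference values. There $\beta=0$ and $Q_\nu$ is nonsingular, so again $\gamma=0$. This contradicts $\beta\ne0$. ■

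**Lemma 4** *If $H$ is a form for $V$ and $a_H\equiv0$, then the entries of $c_H$ are weights for $V$.*

**Proof** *Step 1: equation (1).* Let $\mathbf S$ be ancestral with $V\notin\mathbf S$, and let $U$ be a proper descendant of $V$. Both $c_U$ and $\Lambda_{UV}$ satisfy (1) for $\mathbf S$. Evaluated at $K[\mathbf S{:=}x]$, the first depends on $x$ only through $\mathbf{Far}(U)$, and the second only through $\mathbf{An}(U)$. These sets are independent. So the product satisfies (1), and hence so does $c_H$.

*Step 2: $c_H$ is free of the kernels of $\mathbf{An}(V)$.* Fix $K$ with $\Sigma_{\mathbf Z}$ nonsingular. Let $\psi=\phi_V-\phi_V(t_0)$, and let $\pi$ be the least squares predictor of $\psi$ from 1 and the features of $\mathbf Z$. Let $K(s)$ be $K$ with $K_V$ replaced by $(1-s)\delta_{t_0}+sK_V$. Let $H_s$ be $H$ with its coefficients evaluated at $K(s)$.

Under $K(s)$ the predictor is $s\pi$. So $a_H\equiv0$ gives

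$$E_{K(s)}\big[(H_s-c_H\psi)(\psi-s\pi)^\top\big]=0.$$

Since $\psi=0$ under $K(0)$, dividing by $s$ and letting $s\to0$ gives

$$E_K[H_0\psi^\top]-c_H\,E_K[\psi\psi^\top]=E_{K(0)}[H_0\pi^\top].$$

Now let $K^\dagger$ be $K$ with $t_0$ substituted for $V$ in the kernels of the children of $V$. This model is in the family by (C2). The variables other than $V$ have the same joint law under $K^\dagger$ as under $K(0)$, and this remains true after intervening on any of them. So at $K^\dagger$ the form $H$ equals $H_0$. Also $c_H(K^\dagger)=0$, and the predictor of $\psi$ is still $\pi$. Applying $a_H\equiv0$ at $K^\dagger$ gives

$$E_{K^\dagger}[H_0\psi^\top]=E_{K^\dagger}[H_0\pi^\top]=E_{K(0)}[H_0\pi^\top].$$

Subtract this from the previous equation. The terms for nondescendants of $V$ cancel, leaving

$$c_H\,E_K[\psi\psi^\top]=\sum_{U\in\mathbf{De}(V)\setminus\{V\}}c_U\,\big(E_K-E_{K^\dagger}\big)[\phi_U\psi^\top].\tag{4}$$

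This is a polynomial identity, so it holds on all of $\mathcal K$. Its right side is multi-affine, because each expectation depends only on the kernels of $\mathbf{An}(U)$, and $c_U$ is free of them.

Let $A$ be a proper ancestor of $V$. Write $\Delta$ for the change in a quantity when $K_A$ is replaced by another kernel $K_A'$. Along the segment from $K_A$ to $K_A'$, the quadratic term on the left of (4) must vanish. Therefore

$$\Delta c_H\cdot\Delta E[\psi\psi^\top]=0\quad\text{for all }(K,K_A').$$

The determinant of $\Delta E[\psi\psi^\top]$ is a nonzero polynomial. To see this, take $K_A=\delta_{t_0}$ and $K_A'=\delta_{t_1}$. Along a directed path from $A$ to $V$, use links that send the reference values $t_0,t_1$ of each variable to those of the next. At $V$ itself, use the equal mixture of links sending $(t_0,t_1)$ to $(t_0,t_j)$ for $j=1,\dots,d_V$. Then $\Delta E[\psi\psi^\top]$ is the average of the matrices $\psi(t_j)\psi(t_j)^\top$, which is nonsingular. It follows that $\Delta c_H\equiv0$.

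*Step 3: the other nondescendants.* Let $\mathbf S=\mathbf V\setminus\mathbf{De}(V)$. Fix the kernels outside $\mathbf S$, and put $\Phi(x)=c_H(K[\mathbf S{:=}x])$. Call $W\in\mathbf S$ *active* if changing $x_W$ alone can change $\Phi$. By Step 2, no ancestor of $V$ is active.

Suppose that some active variable lies outside $\mathbf{Far}(V)$. Then there is a directed path in $\mathbf S$ from an ancestor $A$ of $V$ to an active variable $W$, with no earlier active variable on it. Choose $x,x'$ differing only at $W$, with $\Phi(x)\ne\Phi(x')$. Fix the members of $\mathbf S$ off the path at their values in $x$. Use links along the path so that two values of $A$ produce $W=x_W$ and $W=x'_W$ respectively. By (1), the two corresponding point masses at $A$ give $c_H$ the values $\Phi(x)$ and $\Phi(x')$. This contradicts Step 2.

So $\Phi$ depends only on the coordinates in $\mathbf{Far}(V)$. That set is ancestral. By (1), $c_H$ is therefore free of every kernel in $\mathbf S\setminus\mathbf{Far}(V)$. ■

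**Lemma 5** *Suppose that the family entails $\mathbf X\perp\mathbf Y\mid\mathbf Z$. Fix a topological order of $G$, and let $\mathbf Z_k$ consist of the first $k$ members of $\mathbf Z$. For each $k$, the set $\mathbf X\cup\mathbf Y\cup(\mathbf Z\setminus\mathbf Z_k)$ has a partition into $\mathbf A\supseteq\mathbf X$ and $\mathbf B\supseteq\mathbf Y$, with vectors*

$$\tilde\phi_U=\phi_U-\sum_ZC_{UZ}\,\phi_Z\qquad(U\in\mathbf A\cup\mathbf B),$$

*where $Z$ ranges over the members of $\mathbf Z$ in the part not containing $U$, such that:*

*(a) $\langle\tilde\phi_A,\tilde\phi_B\rangle_{\mathbf Z_k}\equiv0$ for all $A\in\mathbf A$ and $B\in\mathbf B$;*

*(b) the entries of $C_{UZ}$ are weights for $Z$, and are polynomials in blocks of $\Lambda$ with both indices in $\mathbf A\cup\mathbf B$;*

*(c) $C_{UZ}=0$ if $Z\notin\mathbf{An}(U)$, and also in every model in which $K_U$ ignores the parents of $U$.*

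**Proof** We use downward induction on $k$. For $k=|\mathbf Z|$, take $\mathbf A=\mathbf X$ and $\mathbf B=\mathbf Y$.

Suppose that the claim holds for $k\geq1$, and let $V$ be the last member of $\mathbf Z_k$. The coordinates of the vectors $\tilde\phi_U$ are forms for $V$. Apply Lemma 3, with conditioning set $\mathbf Z_{k-1}$, to each pair of coordinates from opposite parts. It follows that $a_H\equiv0$ for every coordinate $H$ from one of the parts, say $\mathbf B$.

Add $V$ to $\mathbf A$, with $\tilde\phi_V=\phi_V$. Replace each coordinate $H$ from $\mathbf B$ by $H^\circ$. This introduces the coefficients

$$C_{BV}=\Lambda_{BV}-\sum_ZC_{BZ}\Lambda_{ZV}.$$

The formula preserves (c), and together with Lemma 4 it gives (b). Finally, $\langle\phi_V,H^\circ\rangle_{\mathbf Z_{k-1}}=a_H\equiv0$. For each old coordinate $F$ from $\mathbf A$, this implies

$$\langle F,H^\circ\rangle_{\mathbf Z_{k-1}}=\langle F,H^\circ\rangle_{\mathbf Z_k}=\langle F,H\rangle_{\mathbf Z_k}\equiv0,$$

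which proves (a). ■

**Lemma 6** *Suppose that the family entails $\mathbf X\perp\mathbf Y\mid\mathbf Z$. Let $W\notin\mathbf X\cup\mathbf Y\cup\mathbf Z$ be a parent of some $U\in\mathbf X\cup\mathbf Y\cup\mathbf Z$. Then the family entails $\mathbf X\cup\{W\}\perp\mathbf Y\mid\mathbf Z$ or $\mathbf X\perp\mathbf Y\cup\{W\}\mid\mathbf Z$.*

**Proof** Let $\mathbf N=\mathbf{An}(U)$, and choose a topological order that begins with $\mathbf N$. Apply Lemma 5 with $\mathbf Z_k=\mathbf Z\cap(\mathbf N\setminus\{U\})$. By symmetry, assume $U\in\mathbf A$. By (c), $\tilde\phi_U=\phi_U$. Let $H=\sum_Vc_V\phi_V$ be a coordinate of $\tilde\phi_B$ for some $B\in\mathbf B$. Then

$$\langle\phi_U,H\rangle_{\mathbf Z_k}\equiv0.\tag{5}$$

Put $g(K)=\sum_{V\in\mathbf{De}(U)}c_V(K)\,E_K\phi_V$. The coefficients in this sum are free of the kernels of $\mathbf N$. When $K_U$ is the equal mixture of $\delta_t$ and $\delta_{t'}$, the left side of (5) is

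$$\tfrac14\big(\phi_U(t)-\phi_U(t')\big)\big(g(K[U{:=}t])-g(K[U{:=}t'])\big).$$

So $g(K[U{:=}t])\equiv g(K[U{:=}t'])$ whenever $\phi_U(t)\ne\phi_U(t')$. Two values with equal features can be compared through a third. Hence $g(K[U{:=}t])$ does not depend on $t$, for any $K$.

Since $\mathbf N$ is ancestral,

$$E_K[H\mid\mathbf N=x]=g(K[\mathbf N{:=}x])+\sum_{V\notin\mathbf{De}(U)}c_V(K)\,E_{K[\mathbf N:=x]}\phi_V.$$

The first term, and each expectation in the sum, depend on neither $x_U$ nor $K_U$. A nonconstant coefficient $c_V$ in the sum is a weight for a variable $V$ that comes after $U$. It can depend on $K_U$ only if $U\in\mathbf{Far}(V)$, and then its term does not depend on $x$. Therefore

$$E_K[H\mid\mathbf N]=\Gamma+\text{constant},$$

where $\Gamma$ is a function of $\mathbf N\setminus\{U\}$ that is the same for every choice of $K_U$.

Fix $K$ with $\Sigma$ nonsingular. Because $\mathbf Z_k\subseteq\mathbf N$, we may replace $H$ by $\Gamma$ in a partial covariance with any function of $\mathbf N$. Replacing $K_U$ by a link $m$ from $W$ in (5) gives $\langle\phi_U(m(W)),\Gamma\rangle_{\mathbf Z_k}=0$. By (C3), $\langle\phi_W,\Gamma\rangle_{\mathbf Z_k}=0$. So in the original model,

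$$\langle\phi_W,\tilde\phi_B\rangle_{\mathbf Z_k}=0\quad\text{for all }B\in\mathbf B.$$

By (c), the vectors $\tilde\phi_Z$ with $Z\in\mathbf Z\setminus\mathbf Z_k$ span the same space as the corresponding $\phi_Z$. By (a), for $Y\in\mathbf Y$ the residual of $\phi_Y$ on $\mathbf Z$ is therefore a linear combination of the residuals of the $\tilde\phi_B$ on $\mathbf Z_k$. Hence it is uncorrelated with $\phi_W$. ■

**Theorem 7** *Given the Closure Assumption, the family entails $\mathbf X\perp\mathbf Y\mid\mathbf Z$ if and only if $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G^*$. Hence, in a generic model, the vanishing partial covariances are exactly the d-separations of a DAG that contains $G$ and has the same ancestral relations on $\mathbf V$.*

**Proof** Lemma 2 gives one direction. For the other, apply Lemma 6 repeatedly, enlarging $\mathbf X$ and $\mathbf Y$ until $\mathbf S=\mathbf X\cup\mathbf Y\cup\mathbf Z$ is ancestral. It suffices to prove d-separation for the enlarged sets.

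Apply Lemma 5 with $k=0$. This partitions $\mathbf S$ into $\mathbf A$ and $\mathbf B$. Write $\tilde\phi=L\phi_{\mathbf S}$ and $R=L\Lambda_{\mathbf S}$. Both $L$ and $R$ are block triangular with identity diagonal blocks.

Let $A\in\mathbf A$ and $B\in\mathbf B$. The block $R_{BA}=\sum_{U\in\mathbf S\cap\mathbf{De}(A)}L_{BU}\Lambda_{UA}$ is free of $K_A$. So we may compute it with $K_A$ uniform on the reference values of $A$. Then $\tilde\phi_A=\phi_A$ by (c), and $\operatorname{Cov}(\phi_U,\phi_A)=\Lambda_{UA}\operatorname{Cov}(\phi_A)$ for every $U$. By (a),

$$0=\operatorname{Cov}(\tilde\phi_B,\tilde\phi_A)=R_{BA}\operatorname{Cov}(\phi_A).$$

Thus $R_{BA}\equiv0$, and symmetrically $R_{AB}\equiv0$.

Since $\mathbf S$ is ancestral,

$$I-\Theta_{\mathbf S}=R^{-1}L,\qquad\Omega_{\mathbf S}=R^{-1}\operatorname{Cov}(\tilde\phi)\,R^{-\top}.$$

Neither $R^{-1}$ nor $\operatorname{Cov}(\tilde\phi)$ has a nonzero block between $\mathbf A$ and $\mathbf B$. The matrix $L$ has such blocks only in columns indexed by $\mathbf Z$. So no new latent variable of $G^*$ has a child in each part, and every edge of $G^*$ between the parts has its tail in $\mathbf Z$.

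A path that d-connects $\mathbf X$ and $\mathbf Y$ given $\mathbf Z$ uses only members of $\mathbf S$ and new latent variables. It must pass from $\mathbf A$ to $\mathbf B$, and can do so only along an edge with its tail in $\mathbf Z$. That tail is a noncollider, which blocks the path. So there is no such path. ■

**Theorem 8** *Assume the Closure and Feature Faithfulness Assumptions, i.i.d. sampling, and finite fourth moments of the observed features. Then, with probability tending to one, Algorithm 1 outputs a PAG that represents $G^*$ and is sound for the true causal DAG $G$.*

**Proof** The sample covariance matrix is within $O_p(n^{-1/2})$ of its limit. The statistic $\mathrm{LR}$ equals $-n\sum_i\log(1-r_i^2)$, where the $r_i$ are the sample partial canonical correlations. So $\mathrm{LR}=O_p(1)$ if the partial covariance is zero, and otherwise $\mathrm{LR}/n$ tends to a positive constant. Adding $X\to Y$ changes the score by

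$$\mathrm{LR}(X,Y\mid\mathbf{Parents}(Y))-\kappa\,d_Xd_Y\log n.$$

There are finitely many triples. By Theorem 7, the hypotheses of Theorem 1 therefore hold for $D=G^*$ with probability tending to one.

The arrowheads and tails are correct for $G$ because $G$ and $G^*$ have the same ancestral relations. The missing edges are correct because $G$ is a subgraph of $G^*$, so every d-separation of $G^*$ among members of $\mathbf V$ holds in $G$. ■

The same proof applies to *FCI*, and to any other search for latent variable models that is correct given a d-separation oracle.

Whether a set is an adjustment set in every DAG represented by a PAG can be decided from the maximally oriented PAG (Perković et al., 2018). When it is, the misspecified regression gives the exact effect.

**Theorem 9** *Assume the Closure Assumption and that $\Sigma$ is nonsingular. Let $X,Y\in\mathbf O$. Suppose that $\mathbf W\subseteq\mathbf O$ is an adjustment set for the effect of $X$ on $Y$ in every DAG that is Markov equivalent to $G^*$ over $\mathbf O$. Let $b$ be the coefficient matrix of $\phi_X$ in the population least squares regression of $\phi_Y$ on 1, $\phi_X$ and the features of $\mathbf W$. Then, for all values $t,t'$ of $X$,*

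$$E[\phi_Y\mid do(X=t)]-E[\phi_Y\mid do(X=t')]=b\,\big(\phi_X(t)-\phi_X(t')\big).$$

**Proof** In the Gaussian networks on $G^*$ constructed in Lemma 2, adjustment for $\mathbf W$ is valid. So in those networks $b$ equals the total effect, which is the $(Y,X)$ block of $(I-\Theta)^{-1}$. As in Lemma 2, this rational identity extends to every permitted $(\Theta,\Omega)$ with $\Omega$ positive definite. In the true model it says that $b=\Lambda_{YX}$.

Now change the reference values of $X$. By Theorem 7, the new surrogate graph has the same d-separations among members of $\mathbf V$, since both graphs describe the entailed relations. So $\mathbf W$ is an adjustment set in it too, and the same $b$ equals the new $\Lambda_{YX}$. Thus

$$E[\phi_Y\mid do(X=t)]-b\,\phi_X(t)$$

is constant on every possible set of reference values. Any value $t$ can be exchanged for one member of the original set without losing affine independence. At least one original member remains, so the function is constant everywhere. ■

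## 5. Examples

Soundness would be of little use if the output were always a complete graph. The next lemma shows that information is lost only at misspecified variables. Call $V$ *well specified* if, for every kernel in $\mathcal K_V$, the conditional mean of $\phi_V$ is an affine function of the features of its parents.

**Lemma 10** *Given the Closure Assumption, if $V$ is well specified, then its parents in $\mathbf V$ are the same in $G^*$ as in $G$, and it shares no new latent parent with a nondescendant. Variables with no common ancestor share no new latent parent. In particular, $G^*=G$ if all variables are well specified.*

**Proof** Write the conditional mean as $b_0+\sum_Wb_W\phi_W$, where $W$ ranges over the parents of $V$. Then $\Lambda_{VA}=\sum_Wb_W\Lambda_{WA}$ for $A\ne V$. It follows that $e_V=\phi_V-\sum_Wb_W\phi_W$, which is uncorrelated with every function of the nondescendants of $V$. Each $e_U$ is a function of $\mathbf{An}(U)$, and the claims follow. ■

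**A wrong score with a sound output.** Let $X_1,\dots,X_4$ be roots. Let $X_5$ have parents $X_1,X_2,X_3$, let $X_6$ have parents $X_1,X_2,X_4$, and let $X_7$ have the single parent $X_5$. Take the family of linear equations with random coefficients, and the features $(t,t^2)$.

Consider the member with unit coefficients and standard normal errors. Both $X_5^2$ and $X_6^2$ contain the term $2X_1X_2$, which no additive function of the roots predicts. Their partial covariance given the parents of $X_6$, or given all four roots, is 4. Yet $X_5$ and $X_6$ are independent given either set. So a score that regresses every feature of the child need not be locally consistent even for linear Gaussian data.

Throughout this family, the conditional means of $\phi_{X_5}$ and $\phi_{X_6}$ given any one root are quadratic in that root. Hence their errors $e$ are uncorrelated with those of the roots. Together with Lemma 10, this shows that $G^*$ is $G$ with one new latent parent of $X_5$ and $X_6$.

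In a generic model, *GES* with this score joins $X_5$ and $X_6$, and so asserts a direct causal relation that does not exist. *GFCI* outputs $X_5\leftrightarrow X_6$, which correctly says that neither causes the other. It also finds the arrowheads from the roots into $X_5$ and $X_6$, and the edge $X_5\to X_7$.

**Genericity is needed.** Use raw values as features. Let $X_1,X_2,\epsilon,\epsilon'$ be independent standard normal variables, and let

$$X_3=X_1+X_2+\epsilon,\qquad X_4=X_3^3+\epsilon'.$$

The covariance matrix is that of a linear model in which $X_4=9X_3+\text{error}$. The search therefore finds an unconfounded edge $X_3\to X_4$, and regression reports a linear effect, although the true effect is cubic. By Theorems 8 and 9, this model violates Feature Faithfulness in every family that contains it and satisfies the Closure Assumption.

## 6. Discussion

For the families considered here, *GFCI* does not need a locally consistent score in order to be generically sound. Its allowance for latent confounders also absorbs the errors of the score. The choice of features affects how much the output says, but generically it does not affect whether the arrowheads, tails, missing edges and adjusted effects are correct.

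The output must be read accordingly. An edge $A\leftrightarrow B$ still means that neither variable causes the other. It is no longer evidence of an unmeasured common cause, since an omitted interaction produces the same edge. An adjacency may likewise reflect misspecification, and when few variables are well specified the output can be dense.

The guarantee is pointwise, like the original one for *GFCI*, and we make no claim about small samples. Genericity is relative to a convex family of mechanisms. A narrower class, such as additive models with exactly Gaussian errors, can lie inside the exceptional set. We have not treated selection bias, feedback, features that involve several variables, or a number of features that grows with the sample size.
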